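\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\dd{{\,\mathrm d}}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\clubsuit$ \medskip}}

\begin{document}

\title{Bandlimited Field Reconstruction from Noisy Samples at Unknown Random
Locations: Order-Optimal Sensor Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A field with $2b+1$ Fourier coefficients is sampled by $n$ location-unaware
sensors, placed independently according to a known law. For noiseless readings
on a grid of $2b+1$ points, Mallick and Kumar showed that a quadratic law is
best. This paper asks which law is best, among \textit{all} fixed laws on
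$[0,1]$, when the readings carry Gaussian noise of known variance. The bandwidth
$b$ is fixed and $n$ grows.

For $b\geq2$, the worst-case error of the quadratic law does not tend to zero.
The \textit{dyadic} law on the same grid has worst-case mean-squared error of
order $n^{-1/(4b+1)}$ over the unit ball. For a random field whose density is
bounded, compactly supported, and bounded below near the zero field, its expected
relative distortion has order $n^{-(2b+1)/(4b+4)}$. No law on $[0,1]$ improves
either order. For the average squared error of such a random field, the best order
on the grid is $n^{-1/2}(\log n)^{2b-1}$. A law that leaves the grid achieves
$n^{-1/2}\log n$, and no fixed law goes below the order $n^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor that does not know where it is can report only a field value. If such
sensors are scattered uniformly, a bandlimited field cannot be told apart from its
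shifts and reflections~\cite{kumar}. Mallick and Kumar~\cite{mk} removed this
ambiguity by treating the law of the sensor locations as a design variable. They
place the sensors on $2b+1$ equi-spaced points with unequal probabilities $p_i$,
and locate each observed value by how often it occurs. For noiseless readings,
they prove that $p_i\propto(i+1)^2$ gives the best error exponent.

For noisy readings, \cite{mk} keeps the same law and studies a clustering
algorithm by simulation. The distortion is often large, which is attributed to
overlapping clusters. This suggests a question that is not asked there.
\textit{Which deployment law should be used in the presence of noise, and how much
of the distortion can a good law remove?} The law need not live on the grid. It may
have many atoms or a density, so that there are no clusters at all.

The \textit{main result} of this paper answers the question up to constant
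factors, for the worst-case mean-squared error $R_n$ and for the average $D_n$ of
the relative distortion used in~\cite{mk}. The law $p_i\propto2^i$ on the original
grid is order-optimal for both, among all laws on $[0,1]$. The property that
matters is that different \textit{sets} of grid points have different
probabilities. The quadratic law loses this property at $b=2$, because
$3^2+4^2=5^2$. The average squared error $M_n$ is also studied. Its optimal order is
found exactly on the grid, and up to one factor of $\log n$ among all laws.

The results are collected in Table~\ref{tab:rates}. Throughout, $b$ is fixed, the
noise is Gaussian with known variance, and the law does not change with $n$.
Averages are over a random field whose density is bounded, compactly supported,
and bounded below near the zero field.

\begin{table}[h]
\caption{Orders of the three risks, each for the best estimator}
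\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Deployment law & $R_n$ & $D_n$ & $M_n$\\ \hline
Every law on $[0,1]$ & $\gtrsim n^{-1/(4b+1)}$ & $\gtrsim n^{-(2b+1)/(4b+4)}$ & $\gtrsim n^{-1/2}$\\
Dyadic law & $\asymp n^{-1/(4b+1)}$ & $\asymp n^{-(2b+1)/(4b+4)}$ & $\asymp n^{-1/2}(\log n)^{2b-1}$\\
Quadratic law, $b\geq2$ & $\gtrsim1$ & $\gtrsim n^{-1/4}$ & $\gtrsim n^{-1/4}$\\
Every law on the grid & & & $\gtrsim n^{-1/2}(\log n)^{2b-1}$\\
A perturbed dyadic law & & & $\lesssim n^{-1/2}\log n$
\end{tabular}
\end{table}

The exponent $1/2$ in the last column does not depend on the bandwidth, for the
following reason. Fields within distance $\delta$ of a constant have probability
about $\delta^{2b}$. For every deployment, a topological argument pairs a fixed
fraction of them with other fields that have the same first $2b+1$ moments. The
next moment is hidden by the noise when $\delta^{2b+2}\approx n^{-1/2}$, and the
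resulting loss is $\delta^{2b}\cdot\delta^2$. The harder task is to show that no
other pattern of overlapping clusters costs a larger power of $n$. This is done by
one integral inequality for the moment map (Proposition~\ref{prop:integral}),
which covers all patterns at once.

\textit{Prior art:} The model is an instance of unlinked linear regression.
Azadkia and Balabdaoui~\cite{ab} prove consistency and asymptotic normality there
at a fixed parameter, under identifiability and regularity conditions.
Identifiability is surveyed in~\cite{bss}. Shuffled linear measurements are
studied in~\cite{uhv}, and by moment matching in~\cite{apz}. These works do not
optimize the risk over the law of the covariates.

On the grid, the readings form a Gaussian mixture with $d=2b+1$ components.
Heinrich and Kahn~\cite{hk} and Wu and Yang~\cite{wy} show that the minimax
Wasserstein rate for the mixing distribution is $n^{-1/(4d-2)}$. The upper bound on
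$R_n$ below is a short consequence of~\cite{wy}, and the estimator follows their
idea of projecting unbiased moment estimates. Their lower bounds concern unknown
weights, and leave open whether known and well-chosen weights help. The lower bound
on $R_n$ shows that they do not, and that leaving the grid does not help either. For
two components with known unequal weights, the rate $n^{-1/6}$ appears
in~\cite{feller}. Solutions of the moment equations with known weights are counted
in~\cite{lar}. The lower bounds for arbitrary laws and the bounds on $D_n$ and
$M_n$ appear to be new.

\textit{Notation:} Fields are denoted by $g,h,u$, and $\|\cdot\|$ is the norm of
$L^2[0,1]$. Always $b\geq1$, $d=2b+1$ and $n\geq2$. The positive constants $c,C$
may change from line to line. They may depend on $b$, the noise variance, the field
density and the deployment law, but not on $n$. The same holds for the constants
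in $\lesssim$, $\gtrsim$ and $\asymp$. The monic Hermite polynomials are
$\mathrm{He}_k$.

\textit{Organization:} Section~\ref{sec:setup} gives the model, the tools, and the
failure of the quadratic law. Section~\ref{sec:performance} gives the estimator and
the main result. Section~\ref{sec:offgrid} compares laws on and off the grid, and
Section~\ref{sec:conclusion} concludes.

\section{System model, distortion, and related results}
\label{sec:setup}

\subsection{Spatial field model}
\label{sec:field}

Let $\cB$ be the $d$-dimensional space of real trigonometric polynomials of period
one and degree at most $b$, with Lebesgue measure $\mathrm dg$. Every $g\in\cB$
satisfies $|g(x)|\leq\sqrt d\,\|g\|$. The grid values $v_i=g(i/d)$, $0\leq i\leq2b$,
are linear coordinates on $\cB$, and $\|g\|^2=\frac1d\sum_iv_i^2$. A field will be
identified with its vector of grid values when convenient.

For average-case statements, $g$ has a density $\pi$ on $\cB$. It is assumed that
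$\pi$ is bounded, has compact support, and is bounded below by a positive constant
on a ball $\mathcal O$ centered at $0$. An example is given by independent sine and
cosine coefficients that are uniform on $[-1,1]$.

\subsection{Sensor deployment model and distortion}

A \textit{deployment law} is a known probability measure $\mu$ on $[0,1]$. The
readings are
\begin{align}
Y_t=g(X_t)+Z_t,\qquad 1\leq t\leq n,
\end{align}
where $X_t\sim\mu$ and $Z_t\sim\mathcal N(0,\sigma^2)$ are independent and
unobserved, and $\sigma>0$ is known. The risks are
\begin{align}
R_n(\mu)&=\inf_{\widehat g}\sup_{\|g\|\leq1}\eE_g\|\widehat g-g\|^2,\nonumber\\
D_n(\mu)&=\inf_{\widehat g}\int\frac{\eE_g\|\widehat g-g\|^2}{\|g\|^2}\pi(g)\dd g,
\qquad
M_n(\mu)=\inf_{\widehat g}\int\eE_g\|\widehat g-g\|^2\pi(g)\dd g,\nonumber
\end{align}
where the infima are over all estimators based on $Y_1,\ldots,Y_n$.

A \textit{grid law} puts mass $p_i$ at $i/d$ for $0\leq i\leq2b$. It has
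\textit{distinct subset sums} if the $2^d$ numbers $\sum_{i\in I}p_i$ are all
different. In particular, every $p_i$ is then positive. The \textit{quadratic law}
of~\cite{mk} has $p_i\propto(i+1)^2$. For any $\mu$, write
\begin{align}
m_k(g)=\int g^k\dd\mu,\qquad \Delta_K(g,h)=\max_{1\leq k\leq K}|m_k(g)-m_k(h)|.
\end{align}

\subsection{Moment matching and hypothesis testing limits}

Let $f_g$ be the density of one reading. The fields $g,h$ are called
\textit{confusable} if $n\chi^2(f_h\|f_g)\leq1$. The relative entropy between the
two joint densities is then at most $1$, so their minimum has integral at least
$\frac12\exp(-1)$~\cite[Lemma~2.6]{tsybakov}. Since
$\|\widehat g-g\|^2+\|\widehat g-h\|^2\geq\frac12\|g-h\|^2$, every estimator then satisfies
\begin{align}
\eE_g\|\widehat g-g\|^2+\eE_h\|\widehat g-h\|^2\geq\tfrac1{11}\|g-h\|^2.
\label{eq:twopoint}
\end{align}
The next lemma is the standard moment-matching bound (see~\cite[Sec.~5]{wy}).

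\begin{lemma}
\label{lem:chi}
Let $a=m_1(g)$, let $|g-a|\leq A$ and $|h-a|\leq A$ on $[0,1]$, and put
$\lambda_k=m_k(h-a)-m_k(g-a)$. Then $g,h$ are confusable in each of these cases:
\begin{enumerate}
\item[(i)] $\lambda_1=\cdots=\lambda_{K-1}=0$ and $A^2\leq\sigma^2Kn^{-1/K}/20$;
\item[(ii)] $A\leq C_0$ and $|\lambda_k|\leq c_0C_0^kn^{-1/2}$ for all $k$, where
$c_0$ is small enough in terms of $C_0$ and $\sigma$.
\end{enumerate}
\end{lemma}

\proof Shift and scale so that $a=0$ and $\sigma=1$. Then
\begin{align}
\frac{f_g(y)}{f_0(y)}=\int\exp(yg-g^2/2)\dd\mu=\sum_{k\geq0}m_k(g)\frac{\mathrm{He}_k(y)}{k!}.
\nonumber
\end{align}
By Jensen's inequality this is at least $\exp(-A^2/2)$. Orthogonality of the
Hermite polynomials gives
$\chi^2(f_h\|f_g)\leq\exp(A^2/2)\sum_k\lambda_k^2/k!$, which proves (ii). In case
(i), use $|\lambda_k|\leq2A^k$ and $K!\geq K^K\exp(-K)$. The bound is then at most
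$4\exp(3A^2/2)A^{2K}/K!\leq4(0.15)^K/n$. \endproof

\begin{lemma}
\label{lem:pair}
Let $S\subset\mathcal O$ be open, and let $T:S\to\mathcal O$ be an injective $C^1$
map with $|\det DT|\geq c_1>0$. If $g,Tg$ are confusable for all $g\in S$, then
\begin{align}
M_n\geq c\int_S\|Tg-g\|^2\dd g,\qquad
D_n\geq c\int_S\frac{\|Tg-g\|^2}{\|g\|^2+\|Tg\|^2}\dd g,\nonumber
\end{align}
where $c$ depends only on $c_1$ and $\pi$.
\end{lemma}

\proof For a function $r\geq0$, the integral $\int r\pi$ is at least a constant
times $\int_Sr+\int_{T(S)}r$. By a change of variables, it is at least
$c\int_S(r(g)+r(Tg))\dd g$. Take $r$ to be the risk at $g$, or that risk divided by
$\|g\|^2$, and use~\eqref{eq:twopoint}. \endproof

\subsection{Difficulty in field reconstruction with the quadratic law}

\begin{proposition}
\label{prop:quad}
A grid law without distinct subset sums has $R_n\geq c$. For $b\geq2$, the
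quadratic law has $R_n\geq c$, $D_n\geq cn^{-1/4}$ and $M_n\geq cn^{-1/4}$.
\end{proposition}

\proof If two index sets have the same probability, their indicator vectors are
fields of norm at most one whose readings have the same law. This proves the first
claim.

The quadratic law has $p_2+p_3=p_4$. Replace the coordinates $v_2,v_3$ by
$y=(p_2v_2+p_3v_3)/p_4$ and $s=v_3-v_2$. Let $T$ exchange $y$ and $v_4$, keeping the
other coordinates. For a smooth function $\psi$, Taylor's formula gives
\begin{align}
p_2\psi(v_2)+p_3\psi(v_3)+p_4\psi(v_4)=p_4\big(\psi(y)+\psi(v_4)\big)+O(s^2\max|\psi''|).
\nonumber
\end{align}
The main term is unchanged by $T$, so $|\lambda_k|\leq C^ks^2$ for the pair $g,Tg$.
Fix a small $a_0>0$. Let $S$ be given by $|s|<cn^{-1/4}$ and $y,-v_4\in(a_0,2a_0)$,
with all other coordinates in $(-a_0,a_0)$. On $S$ we have $\|Tg-g\|\geq c$.
Lemmas~\ref{lem:chi}(ii) and~\ref{lem:pair} finish the proof. \endproof

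A random field has distinct grid values almost surely. So the assumption of
distinct values made in~\cite{mk} does not remove this difficulty.

\subsection{Moment comparison and semialgebraic functions}

Besides standard differential topology, three published facts will be used.
\begin{enumerate}
\item[(F1)] Consider two probability laws on $[-1,1]$, each with at most $d$ atoms.
If their first $2d-1$ moments differ by at most $\tau$, then the $L^1$ distance
between their distribution functions is at most
$C\tau^{1/(2d-1)}$~\cite[Sec.~3]{wy}.
\item[(F2)] A semialgebraic family of nonempty sets has a semialgebraic
selection~\cite[Ch.~6]{dries}.
\item[(F3)] If $F(s,z)$ is a semialgebraic function of a real variable $s$ and
parameters $z$, there is a number $N$ with the following property. For every $z$,
the domain of $F(\cdot,z)$ splits into at most $N$ points and open intervals, and
$F(\cdot,z)$ is $C^1$ and monotone on each interval~\cite[Chs.~3 and~7]{dries}.
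\end{enumerate}

\section{Field estimation and its performance}
\label{sec:performance}

\subsection{The field estimation algorithm}
\label{sec:algo}

Assume in this subsection that $m_2(h)\geq c\|h\|^2$ on $\cB$. This holds whenever
$\mu$ gives positive mass to every grid point. The estimate is formed as follows.
\begin{enumerate}
\item For $1\leq k\leq2d-1$, compute
$\widehat m_k=\frac1n\sum_t\sigma^k\mathrm{He}_k(Y_t/\sigma)$.
\item Output a field $\widehat g$ that minimizes
$\max_{k\leq2d-1}|m_k(h)-\widehat m_k|$ over $h\in\cB$.
\end{enumerate}
A minimizer exists by the assumption on $m_2$, and (F2) gives a measurable choice.
The algorithm does not use $\pi$.

\begin{example}[Two fields under two laws]
Let $b=2$, and take the grid values $(0,0,1,1,0)$ and $(0,0,0,0,1)$. Under the
quadratic law $(1,4,9,16,25)/55$, every moment of both fields is $25/55$. Under the
law $(1,2,4,8,16)/31$, every moment of the first is $12/31$ and every moment of the
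second is $16/31$. \hfill$\clubsuit$
\end{example}

Let $\zeta=\max_{k\leq2d-1}|\widehat m_k-m_k(g)|$. Each $\widehat m_k$ is unbiased,
so $\eE_g\zeta^2\leq C/n$ uniformly over bounded sets of fields. By construction,
$\Delta_{2d-1}(g,\widehat g)\leq2\zeta$. Define the \textit{ambiguity radius}
\begin{align}
e_\tau(g)=\max\{\|h-g\|:\ h\in\cB,\ \Delta_{d+1}(g,h)\leq\tau\}.
\end{align}
Split according to the dyadic range of $2\zeta\sqrt n$ and apply Chebyshev's
inequality. For $g$ in the support of $\pi$, this gives
\begin{align}
\eE_g\|\widehat g-g\|^2\leq C\sum_{l\geq0}4^{-l}e_{\tau_l}(g)^2,\qquad\tau_l=2^ln^{-1/2}.
\label{eq:peel}
\end{align}
The assumption on $m_2$ and the homogeneity of the moments give, respectively,
\begin{align}
e_\tau(g)^2&\leq C(\|g\|^2+\tau),\label{eq:crude}\\
e_\tau(\delta g)&\leq\delta\,e_{\tau/\delta^{d+1}}(g)\qquad(0<\delta\leq1).\label{eq:scale}
\end{align}

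\subsection{The average size of the ambiguity}

In this subsection, $\mu$ is a grid law with distinct subset sums, and constants may
depend on a fixed amplitude bound $A$. For $w\in\rR^d$, let
$P_w(t)=\prod_j(t-w_j)$. The first lemma shows that if $v$ and $w$ are far apart and
have nearly equal moments, then some $|P_w(v_i)|$ is large. The second shows that
this is possible only for a thin set of $v$. Rescaling clusters along
subsequences, as in the first proof, is a device also used in~\cite{hk}.

\begin{lemma}
\label{lem:cluster}
For all $v,w\in[-A,A]^d$ and every index $l$,
\begin{align}
\Lambda_l:=\prod_{j}\big(|v_l-w_l|+|v_l-v_j|\big)\leq
C\Big(\max_i|P_w(v_i)|+\Delta_d(v,w)\Big).
\end{align}
\end{lemma}

\proof Suppose not. Then there is a sequence of pairs with
$\Lambda:=\max_l\Lambda_l>0$ along which
\begin{align}
\max_i|P_w(v_i)|+\Delta_d(v,w)=o(\Lambda).\label{eq:contra}
\end{align}
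Pass to a subsequence on which $\Lambda=\Lambda_l$ for a fixed $l$. Put
$\varepsilon_j=|v_j-w_j|$, $r=\varepsilon_l>0$, $a=v_l$ and $L_j=|v_j-a|$. Thus
$\Lambda=\prod_j(r+L_j)$. On a further subsequence, there is an index set $I\ni l$
such that $(v_j-a)/r\to\xi_j\in\rR$ for $j\in I$, and $L_j/r\to\infty$ for
$j\notin I$. With $k=|I|$ and $B=\prod_{j\notin I}(a-v_j)$, we have
$\Lambda\asymp r^k|B|$.

\textit{Step 1: the displacements.} Let $0<\alpha\leq1$, and suppose that
$\varepsilon_j\geq\max\{\alpha L_j,r\}$. For every $i$, the triangle inequality gives
$\varepsilon_j+L_i\leq(2/\alpha)(\varepsilon_j+|v_j-v_i|)$. Since $L_l=0$,
\begin{align}
\Lambda\geq\Lambda_j\geq(\alpha/2)^d\prod_i(\varepsilon_j+L_i)\geq(\alpha/2)^d\,\frac{\varepsilon_j}{r}\,\Lambda.
\nonumber
\end{align}
So $\varepsilon_j\leq\max\{\alpha L_j,(2/\alpha)^dr\}$ holds for all $j$ and
$\alpha$. Hence $\varepsilon_j=O(r)$ for $j\in I$, and $\varepsilon_j=o(L_j)$ for
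$j\notin I$. On a subsequence, $(w_j-a)/r\to\omega_j$ for $j\in I$. Note that
$|\xi_l-\omega_l|=1$.

\textit{Step 2: the supports.} For $i\in I$, Step 1 gives
$P_w(v_i)/(r^kB)\to\prod_{j\in I}(\xi_i-\omega_j)$. This limit is zero
by~\eqref{eq:contra}. So every $\xi_i$ equals some $\omega_j$.

\textit{Step 3: the moments.} For $1\leq q\leq k$, define $Q$ by $Q(0)=0$ and
\begin{align}
Q'(t)=q\,r^{k-q}(t-a)^{q-1}\prod_{i\notin I}(t-v_i).\nonumber
\end{align}
It has degree at most $d$ and bounded coefficients. By~\eqref{eq:contra},
$\sum_jp_j(Q(v_j)-Q(w_j))=o(\Lambda)$. For $j\in I$,
\begin{align}
\frac{Q(v_j)-Q(w_j)}{r^kB}\to\xi_j^q-\omega_j^q.\nonumber
\end{align}
Now let $j\notin I$, and let $t$ lie between $v_j$ and $w_j$. Then
$\prod_i|t-v_i|\leq\Lambda_j\leq\Lambda$, and $|t-v_i|/L_j\to1$ for $i\in I$. Therefore
$|Q'(t)|\leq Cr^{k-q}L_j^{q-1-k}\Lambda\leq C\Lambda/L_j$. It follows that
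$|Q(v_j)-Q(w_j)|\leq C\Lambda\varepsilon_j/L_j=o(\Lambda)$. Thus
\begin{align}
\sum_{j\in I}p_j\xi_j^q=\sum_{j\in I}p_j\omega_j^q\qquad(0\leq q\leq k).\nonumber
\end{align}

By Step 2, the $\xi_j$ and $\omega_j$ together take at most $k$ values. A
Vandermonde matrix with distinct nodes is invertible. So for each value $t$, the
sets $\{j\in I:\xi_j=t\}$ and $\{j\in I:\omega_j=t\}$ have the same probability.
They are equal because the subset sums are distinct. This contradicts
$\xi_l\neq\omega_l$. \endproof

The identity~\eqref{eq:identity} in the next proof is familiar from the study of
Vandermonde maps~\cite{arnold,kostov}. Here it is integrated along a selection of
approximate solutions.

\begin{lemma}
\label{lem:line}
For $0<\tau\leq1$ and $v\in[-A,A]^d$, let
$H_i(v)=\max\{|P_w(v_i)|:\Delta_{d+1}(v,w)\leq\tau\}$. Then, uniformly in $\tau$ and
in the coordinates other than $v_i$,
\begin{align}
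\int_{-A}^AH_i(v)\dd v_i\leq C\tau.
\end{align}
\end{lemma}

\proof By~\eqref{eq:crude}, all admissible $w$ lie in a fixed cube. By (F2), choose
a maximizer $w$ that is a semialgebraic function of $(v,\tau)$. Regard $s=v_i$ as the
variable, and $\tau$ and the other coordinates as parameters. Put
$r_k(s)=m_k(v)-m_k(w)$ for $k\leq d+1$, so that $|r_k|\leq\tau$.

By (F3), after removing finitely many points, $[-A,A]$ splits into at most $N$
intervals on which all $w_j$ and $r_k$ are $C^1$ and monotone. The number $N$ does
not depend on the parameters. Hence $\int|r_k'|\dd s\leq2N\tau$.

Write $P_w(t)=\sum_{k=1}^{d+1}kq_k(w)t^{k-1}$. The coefficients $q_k(w)$ are bounded.
On each interval,
\begin{align}
\sum_{k=1}^{d+1}q_k(w)\,r_k'(s)=p_iP_w(s)-\sum_jp_jP_w(w_j)\,w_j'(s)=p_iP_w(s),
\label{eq:identity}
\end{align}
because $P_w(w_j)=0$. So $H_i\leq C\sum_k|r_k'|$ almost everywhere, and integration
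gives the claim. \endproof

\begin{proposition}
\label{prop:integral}
Let $L(\tau)=(\log(2+1/\tau))^{d-2}$. For a grid law with distinct subset sums and
all $\tau>0$,
\begin{align}
\int_{[-A,A]^d}e_\tau(v)^2\dd v\leq C\tau L(\tau).
\end{align}
\end{proposition}

\proof For $\tau>1$, use~\eqref{eq:crude}. Let $\tau\leq1$, let $w$ attain
$e_\tau(v)$, and let $r=|v_l-w_l|$ be the largest coordinate difference. Then
$e_\tau(v)\leq r$. Since $w$ lies in a fixed cube, Lemma~\ref{lem:cluster} gives an
index $i$ with
\begin{align}
\prod_j(r+|v_l-v_j|)\leq C(H_i(v)+\tau).\nonumber
\end{align}
Among the indices other than $i$, choose $k$ with $v_k$ nearest to $v_l$. Then
$|v_k-v_j|\leq2|v_l-v_j|$ for all $j\neq i$. The factors with $j=i$ and $j=k$ are at
least $r$. Treating $r<\tau$ and $r\geq\tau$ separately, we obtain
\begin{align}
e_\tau(v)^2\leq\tau^2+C\sum_{i}\sum_{k\neq i}\frac{H_i(v)+\tau}{\prod_{j\neq i,k}(\tau+|v_k-v_j|)}.
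\end{align}
The denominator does not involve $v_i$. So integration over $v_i$ replaces the
numerator by $C\tau$, by Lemma~\ref{lem:line}. Integration over each of the $d-2$
variables $v_j$ with $j\neq i,k$ then gives a factor of at most $2\log(1+2A/\tau)$.
The last variable $v_k$ gives a factor $2A$. \endproof

\subsection{Field distortion minimization}

\begin{theorem}
\label{thm:main}
Fix $b\geq1$, $\sigma>0$, and a density $\pi$ as in Section~\ref{sec:field}.
\begin{enumerate}
\item[(a)] Every probability law $\mu$ on $[0,1]$ satisfies
\begin{align}
R_n(\mu)\geq\frac16\min\Big\{1,\frac{\sigma^2}{20}n^{-\frac1{4b+1}}\Big\},\qquad
D_n(\mu)\geq c\,n^{-\frac{2b+1}{4b+4}},\qquad M_n(\mu)\geq c\,n^{-\frac12},
\label{eq:lower}
\end{align}
where $c$ may depend on $\mu$.
\item[(b)] Let $\mu$ be a grid law with distinct subset sums, such as the
\textit{dyadic law}
\begin{align}
p_i=\frac{2^i}{2^{2b+1}-1},\qquad0\leq i\leq2b.
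\end{align}
Then the algorithm of Section~\ref{sec:algo} achieves
\begin{align}
R_n(\mu)\leq Cn^{-\frac1{4b+1}},\qquad D_n(\mu)\leq Cn^{-\frac{2b+1}{4b+4}},\qquad
M_n(\mu)\leq Cn^{-\frac12}(\log n)^{2b-1}.
\end{align}
\end{enumerate}
\end{theorem}

\proof \textit{Lower bound on $R_n$.} Let
$\rho^2=\min\{1,\sigma^2n^{-1/(4b+1)}/20\}$. The map
$g\mapsto(m_1(g),m_3(g),\ldots,m_{4b-1}(g))$ is odd and continuous from the
$2b$-dimensional sphere $\|g\|=\rho$ to $\rR^{2b}$. By the Borsuk--Ulam theorem, it
has a zero $g$. The even moments of $g$ and $-g$ always agree, so all their moments
up to order $4b$ agree. Lemma~\ref{lem:chi}(i) applies with $K=4b+1\geq d$ and
$A^2=d\rho^2$. By~\eqref{eq:twopoint}, $R_n\geq2\rho^2/11\geq\rho^2/6$.

\textit{Lower bounds on $D_n$ and $M_n$.} Let $V=\{u\in\cB:m_1(u)=0\}$. This space
has dimension $2b$ and is complementary to the constants. Consider
\begin{align}
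\Phi=(m_2,\ldots,m_d):V\to\rR^{2b}.\nonumber
\end{align}
We claim that there is a diffeomorphism $T_0$ between nonempty open subsets of $V$
that has no fixed point and satisfies $\Phi\circ T_0=\Phi$.

Suppose first that $\det D\Phi$ vanishes identically. Near a point where the rank of
$D\Phi$ is maximal, that rank is constant and less than $2b$. By the constant rank
theorem, there are local coordinates in which $\Phi$ does not depend on the last
one. Take $T_0$ to be a small translation in that coordinate.

Suppose next that $\det D\Phi$ does not vanish identically. A nonzero $u\in V$ with
$m_2(u)=0$ would vanish $\mu$-almost everywhere, and so would lie in the kernel of
$D\Phi$ at every point. Hence $m_2(u)\geq c\|u\|^2$ on $V$, and $\Phi$ is proper. Its
degree is zero, because it omits every point with negative first coordinate. Its
image has nonempty interior, and so contains a regular value by Sard's theorem.
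Since the degree is zero, this value has at least two preimages. Composing $\Phi$
near one of them with the local inverse near the other gives $T_0$. The claim
follows.

Restrict $T_0$ to a small ball $U$ on which it is bounded, $\|T_0u-u\|\geq c$, and
$|\det DT_0|\geq c$. Let $\delta=c_2n^{-1/(2d+2)}$ with $c_2$ small, and define
\begin{align}
T(a+\delta u)=a+\delta T_0u,\qquad|a|<c_2,\ u\in U.\nonumber
\end{align}
This map has the same Jacobian as $T_0$. The two fields have the same mean $a$ and
the same central moments up to order $d$. They are confusable by
Lemma~\ref{lem:chi}(i) with $K=d+1$. Lemma~\ref{lem:pair} gives
$M_n\geq c\,\delta^{d-1}\delta^2$. Restricted to $|a|<\delta$, it gives
$D_n\geq c\,\delta^d$. These are the bounds in~\eqref{eq:lower}.

\textit{Upper bound on $R_n$.} Let $v,w$ be the grid values of $g,\widehat g$. For $t$
strictly between $v_i$ and $w_i$, the sets $\{j:v_j\leq t\}$ and $\{j:w_j\leq t\}$
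are different. Their probabilities therefore differ by at least a constant $c$. So the
$L^1$ distance between the two distribution functions is at least
$c\max_i|v_i-w_i|$. Apply (F1), after rescaling, when $\zeta\leq1$, and
apply~\eqref{eq:crude} when $\zeta>1$. For $\|g\|\leq1$, the result is
\begin{align}
\|\widehat g-g\|^2\leq C(\zeta^{2/(2d-1)}+\zeta).\nonumber
\end{align}
By Jensen's inequality, the expectation is at most $Cn^{-1/(2d-1)}$, and
$2d-1=4b+1$.

\textit{Upper bound on $M_n$.} Integrate~\eqref{eq:peel} and use
Proposition~\ref{prop:integral}. Since $L$ is decreasing,
$M_n\leq C\sum_l4^{-l}\tau_lL(\tau_l)\leq Cn^{-1/2}L(n^{-1/2})$.

\textit{Upper bound on $D_n$.} By~\eqref{eq:peel}, it is enough to show that for all
$\tau>0$,
\begin{align}
\int\frac{e_\tau(g)^2}{\|g\|^2}\pi(g)\dd g\leq C\big(\tau^{d/(d+1)}+\tau\big).
\label{eq:relative}
\end{align}
The function $\|g\|^{-2}$ is locally integrable because $d\geq3$.
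So~\eqref{eq:crude} settles the case $\tau>1$. Let $\tau\leq1$ and
$\delta_0=\tau^{1/(d+1)}$. By~\eqref{eq:crude}, the ball $\|g\|\leq\delta_0$
contributes at most $C(\delta_0^d+\tau\delta_0^{d-2})\leq C\delta_0^d$. By
Proposition~\ref{prop:integral}, the region $\|g\|>1$ contributes at most
$C\tau L(\tau)\leq C\delta_0^d$.

The rest is covered by the shells $\delta/2<\|g\|\leq\delta$ with
$\delta=2^{-l}\in[\delta_0,1]$. By~\eqref{eq:scale} and
Proposition~\ref{prop:integral}, such a shell contributes at most
\begin{align}
C\delta^d\,\frac{\tau}{\delta^{d+1}}\,L\Big(\frac{\tau}{\delta^{d+1}}\Big)
=C\delta_0^d\,\frac{\delta_0}{\delta}\,L\big((\delta_0/\delta)^{d+1}\big).\nonumber
\end{align}
The sum over these $\delta$ is at most $C\delta_0^d$. This
proves~\eqref{eq:relative}. \endproof

\subsection{Controlling the distortion}

The first bound in~\eqref{eq:lower} has absolute constants, so it also covers laws
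that change with $n$. To obtain $R_n\leq\varepsilon<1/6$, every deployment needs
\begin{align}
n\geq\Big(\frac{\sigma^2}{120\,\varepsilon}\Big)^{4b+1}.
\end{align}
At any fixed accuracy below $\min\{1/6,\sigma^2/120\}$, the worst-case number of
sensors is therefore exponential in the bandwidth, whatever law or algorithm is used.

For fixed $b$, the dyadic law obtains $D_n\leq\varepsilon$ with
$n\asymp\varepsilon^{-2-2/(2b+1)}$ sensors. For $b\geq2$, the quadratic law needs at
least $c\,\varepsilon^{-4}$, by Proposition~\ref{prop:quad}. The numbers $1,4,9$ have
distinct subset sums. So the quadratic law is order-optimal for $R_n$ and $D_n$
exactly when $b=1$.

\section{Reconstruction on and off the grid}
\label{sec:offgrid}

Theorem~\ref{thm:main} leaves a factor $(\log n)^{2b-1}$ between the bounds on $M_n$.
This section shows that the whole factor is necessary on the grid, and that all but
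one power of $\log n$ can be removed off the grid.

\begin{theorem}
\label{thm:grid}
For $b,\sigma,\pi$ as in Theorem~\ref{thm:main}, every grid law satisfies
$M_n\geq c\,n^{-1/2}(\log n)^{2b-1}$, where $c$ may depend on the law.
\end{theorem}

\proof If some $p_i=0$, apply Lemma~\ref{lem:pair} to a translation in $v_i$. This
gives $M_n\geq c$. So assume that all $p_i>0$. Since $M_n$ is nonincreasing, $n$ may
be taken large. The plan is to reflect two close grid values about their weighted
mean, and to hide most of the change by moving the other values slightly.

Put $q=p_0+p_1$, and replace $v_0,v_1$ by $y=(p_0v_0+p_1v_1)/q$ and $s=v_1-v_0$.
Below, $\psi$ is a polynomial. The constants in error terms involving $\psi$ are
proportional to the maximum of its derivatives up to order $d+1$ on a fixed
interval. Taylor's formula gives
\begin{align}
p_0\psi(v_0)+p_1\psi(v_1)=q\psi(y)+\beta s^2\psi''(y)+\gamma s^3\psi'''(y)+O(s^4),
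\label{eq:taylor}
\end{align}
where $\beta=p_0p_1/(2q)$ and $\gamma=p_0p_1(p_0-p_1)/(6q^2)$.

Let $\Pi(t)=\prod_{j\geq2}(t-v_j)$. The divided difference of $\psi'$ at the $d+1$
nodes $y,y,y,v_2,\ldots,v_{2b}$ is
\begin{align}
\frac12\Big(\frac{\psi'}{\Pi}\Big)''(y)+\sum_{j\geq2}\frac{\psi'(v_j)}{(v_j-y)^3\,\Pi'(v_j)}.
\nonumber
\end{align}
Its absolute value is at most $\max|\psi^{(d+1)}|/d!$. Multiplying by $2\Pi(y)$ gives
\begin{align}
\psi'''(y)=\alpha_0\psi'(y)+\alpha_1\psi''(y)+\sum_{j\geq2}\alpha_j\psi'(v_j)+O(|\Pi(y)|).
\label{eq:hermite}
\end{align}
The $\alpha_j$ do not depend on $\psi$. They are rational functions of
$y,v_2,\ldots,v_{2b}$, and their denominators are products of differences of these
nodes. Suppose the nodes are bounded and at least $\rho/2$ apart, with $\rho<1$. Then
the $\alpha_j$ and their first derivatives are $O(\rho^{-N})$, where $N\geq1$ depends
only on $d$.

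Let $\rho=n^{-\kappa}$ and $z_j=v_j-y$. For a small constant $c_2$, define $S$ by
\begin{align}
|y|<c_2,\qquad\rho^{j/d}<z_j<\rho^{(j-1/2)/d}\quad(2\leq j\leq2b),\qquad
0<s^3\prod_{j\geq2}z_j<c_2n^{-1/2}.\nonumber
\end{align}
For large $n$, the nodes are at least $\rho$ apart on $S$, and
$s\leq n^{-1/6}\rho^{-d/3}$. Fix $\kappa>0$ so small that
$s\rho^{-N-1}=o(1)$ and $s^4\rho^{-2N}=o(n^{-1/2})$ uniformly on $S$. Define $T$ by
\begin{align}
y\mapsto y+\frac{2\gamma\alpha_0}{q}s^3,\qquad
s\mapsto-s-\frac{\gamma\alpha_1}{\beta}s^2,\qquad
v_j\mapsto v_j+\frac{2\gamma\alpha_j}{p_j}s^3\quad(j\geq2).\nonumber
\end{align}
By~\eqref{eq:taylor} and then~\eqref{eq:hermite}, $T$ changes $\sum_ip_i\psi(v_i)$ by
\begin{align}
2\gamma s^3\Big(\alpha_0\psi'(y)+\alpha_1\psi''(y)+\sum_{j\geq2}\alpha_j\psi'(v_j)-\psi'''(y)\Big)
+O(s^4\rho^{-2N})=O(c_2n^{-1/2}).\nonumber
\end{align}
Take $\psi(t)=(t-m_1(g))^k$, whose derivatives up to order $d+1$ are at most $C^k$.
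Lemma~\ref{lem:chi}(ii) shows that $g,Tg$ are confusable when $c_2$ is small.

The difference between $T$ and the reflection $s\mapsto-s$ is $o(\rho)$, and its
derivative is $o(1)$. So $|\det DT|\to1$, and two points of $S$ with the same image
are $o(\rho)$ apart. On the segment joining them, the nodes stay $\rho/2$ apart and the
upper bound on $s$ persists. The derivative estimate therefore holds on that segment,
which forces the two points to coincide. Thus $T$ is injective. Finally
$\|Tg-g\|\geq cs$, and Lemma~\ref{lem:pair} gives
\begin{align}
M_n\geq c\int_Ss^2\dd g\geq c\,n^{-1/2}\prod_{j=2}^{2b}\int\frac{\mathrm dz_j}{z_j}
=c\,n^{-1/2}\Big(\frac{\kappa\log n}{2d}\Big)^{2b-1}.\nonumber
\end{align}
\endproof

This construction uses the freedom to move each sampled value separately. A small
fraction of sensors placed off the grid takes that freedom away.

\begin{theorem}
\label{thm:offgrid}
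Let $b,\sigma,\pi$ be as in Theorem~\ref{thm:main}. There are laws $\mu$,
independent of $n$ and arbitrarily close to the dyadic law in total variation, for
which the algorithm of Section~\ref{sec:algo} achieves $M_n(\mu)\leq Cn^{-1/2}\log n$.
\end{theorem}

\proof Let $\mu_0$ be the dyadic law. Let $\mathcal T$ be the space of real
trigonometric polynomials of degree at most $b(d+1)$. For $\theta\in\mathcal T$, put
$\nu_\theta=\mu_0+\theta(x)\dd x$ and $\Psi_\theta(g)=(\int g^k\dd\nu_\theta)_{k=1}^{d+1}$.
The polynomial map
\begin{align}
G_\theta(g,u,\varepsilon)=\frac{\Psi_\theta(g+\varepsilon u)-\Psi_\theta(g)}{\varepsilon}\in\rR^{d+1}
\nonumber
\end{align}
is considered on the $2d$-dimensional manifold where $g$ is nonconstant, $\|u\|=1$ and
$\varepsilon\in\rR$.

Let $A\geq1$ bound $\|g\|$ on the support of $\pi$, and write $\bar g=\int_0^1g\dd x$. Define
\begin{align}
\mathcal K=\{g:\ |\bar g|\leq A,\ \tfrac12\leq\|g-\bar g\|\leq A\}.\nonumber
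\end{align}
By considering second moments, choose $E$ such that $\|h-g\|\leq E$ whenever
$g\in\mathcal K$, $0\leq\theta\leq1$ and $|\Psi_\theta(h)-\Psi_\theta(g)|_\infty\leq2$. Let
$\mathcal C=\mathcal K\times\{\|u\|=1\}\times[0,E]$.

\textit{Step 1: choice of $\theta$.} We find arbitrarily small positive $\theta$ such
that $DG_\theta$ is onto at every zero of $G_\theta$ in $\mathcal C$.

The components of $G_\theta$ are the integrals against $\nu_\theta$ of
$\phi_k=((g+\varepsilon u)^k-g^k)/\varepsilon\in\mathcal T$. At $\varepsilon=0$ these
functions are $kg^{k-1}u$. They are linearly independent, because $g$ is nonconstant
and $u$ has finitely many zeros. By compactness, the open set $\mathcal U$ on which the
$\phi_k$ are independent contains $\mathcal C\cap\{\varepsilon\leq\varepsilon_0\}$ for some
$\varepsilon_0>0$. On $\mathcal U$, the derivative of $G_\theta$ with respect to $\theta$
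is onto. By the parametric transversality theorem~\cite[Ch.~2]{gp}, zero is a regular
value of $G_\theta$ on $\mathcal U$ for almost every $\theta$.

Now take a zero of $G_0$ with $\varepsilon\geq\varepsilon_0$, and use $g$ and
$h=g+\varepsilon u$ as local coordinates. Suppose that $DG_0$ is not onto there. Then
there is a nonconstant polynomial $Q$ of degree at most $d+1$ such that
$\int(Q(h)-Q(g))\dd\mu_0$ has zero derivative in $(g,h)$. So $Q'$ vanishes at all grid
values of both fields, and these take at most $d$ values in total. Equality of moments
and distinctness of subset sums give $g=h$, as at the end of
Lemma~\ref{lem:cluster}. This is a contradiction.

By compactness, for all small $\theta$, the derivative $DG_\theta$ is onto at every
zero in $\mathcal C\cap\{\varepsilon\geq\varepsilon_0\}$. The small positive $\theta$ form a
nonempty open set, so some $\theta$ with $0<\theta<1$ meets both requirements. Fix it,
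and let $\mu=\nu_\theta/\nu_\theta([0,1])$.

\textit{Step 2: the ambiguity on $\mathcal K$.} Near each zero in $\mathcal C$, the
components of $G_\theta$ can be taken as $d+1$ of $2d$ local coordinates. Finitely many
such charts cover the zeros, and $|G_\theta|_\infty$ is bounded below on the rest of
$\mathcal C$. So for small $t$, the set $\{|G_\theta|_\infty\leq t\}\cap\mathcal C$ is covered by
$Ct^{-(d-1)}$ balls of radius $t$. Its projection to $\cB$ has volume at most $Ct$. After
enlarging $C$, this volume bound holds for all $t>0$.

If $\tau\leq1$, $g\in\mathcal K$ and $e_\tau(g)\geq r$, then $g$ lies in this projection
with $t=2\tau/r$. Hence
\begin{align}
\int_{\mathcal K}e_\tau(g)^2\dd g\leq\int_0^E2r\,\frac{C\tau}{r}\dd r\leq C\tau.
\label{eq:shell}
\end{align}
By~\eqref{eq:crude}, the final bound also holds for $\tau>1$.

\textit{Step 3: summing over scales.} The binomial formula gives
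$e_\tau(g)\leq e_{C\tau}(g-a)$ for constants $|a|\leq2A$. Let $u$ have $\bar u=0$ and
$\frac12\leq\|u\|\leq A$. For $|a|,|a'|\leq A$ and $\delta\leq1$, \eqref{eq:scale} gives
\begin{align}
e_\tau(a+\delta u)\leq\delta\,e_{C\tau/\delta^{d+1}}(a'+u).\nonumber
\end{align}
Square this, average over $a'$, and use~\eqref{eq:shell}. The integral of $e_\tau^2$ over
all such fields $a+\delta u$ is at most
$C\delta^{d-1}\delta^2\tau/\delta^{d+1}=C\tau$.

For $\tau\leq1$, there are $O(\log(2+1/\tau))$ dyadic scales $\delta\in[\tau,1]$. The
remaining fields in the support of $\pi$ have $\|g-\bar g\|\leq\tau$, so
$e_\tau(g)^2\leq e_{C\tau}(g-\bar g)^2\leq C\tau$ by~\eqref{eq:crude}. Thus
$\int e_\tau^2\,\pi\leq C\tau\log(2+1/\tau)$. The same holds for $\tau>1$
by~\eqref{eq:crude}. The theorem follows from~\eqref{eq:peel}. \endproof

\section{Conclusion}
\label{sec:conclusion}

Gaussian noise changes how location-unaware sensors should be deployed. Without
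noise, the individual probabilities should be well separated. With noise, close field
values merge, and it is enough for the subset sums of the probabilities to be
distinct. For fixed bandwidth, the dyadic grid law is order-optimal among all fixed laws
on $[0,1]$ for the worst-case error. It is also order-optimal for the expected relative
distortion of the random fields in Section~\ref{sec:field}. For their average squared
error it is order-optimal on the grid, and for $b\geq2$ every grid law is beaten by a law
that leaves the grid.

For the average squared error over all laws, a factor of $\log n$ remains between
Theorems~\ref{thm:main}(a) and~\ref{thm:offgrid}. The average-case lower bounds use fields
near zero, and do not cover laws that vary with $n$ or densities that avoid such fields.
The dependence of the upper bounds on $b$ and the computational cost of the estimator
were not studied.

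\end{document}
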